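# Two Entries Can Determine an Entire Rule: How Long a Masked Rollout Must Be

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several steps of a cellular automaton can learn truth-table entries that are never supervised, because errors on them spread to cells that are. Gray (2026) demonstrated this with transformers and four-step rollouts. We ask how many steps are needed before the masked loss excludes every wrong rule. For XOR rules on a neighbourhood of $n$ cells, two visible entries with opposite labels determine all $N=2^n$ entries. For parity, $12n$ steps suffice. Rollouts of bounded length have a phase transition at $\sqrt N$. With $N^\kappa$ random visible entries and $\kappa>1/2$, a number of steps depending only on $\kappa$ identifies parity exactly. With $\kappa<1/2$, a rule that is wrong on almost every entry has zero loss for $\Omega(\sqrt{n/\log n})$ steps, because it corrects its own errors wherever they would be seen. For general binary rules, it is undecidable whether a single hidden entry ever leaves a trace.

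## 1 Introduction

How much of a rule can be learned from its consequences? Gray (2026) gave this question a controlled form. A transformer predicts the evolution of a cellular automaton, and the loss is masked wherever the true neighbourhood is one of a set of hidden patterns. For parity with one hidden pattern, standard similarity-based predictors provably give the wrong label. The transformer can still find the right one when its predictions are fed back for several steps.

The proposed explanation is that a wrong hidden value corrupts later, supervised cells. But the wrong rule also computes those later cells, so it may undo its own damage. Whether it can depends on how long the rollout is. We call the least length that excludes every wrong rule the *horizon*. Table 1 gives our bounds on it.

**Table 1.** Horizons for a table with $N=2^n$ entries. Statements about random entries hold with probability tending to one.

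| Rule | Visible entries | Horizon | Theorem |
|---|---|---|---|
| XOR of at least two cells | any two with opposite labels | $\le 16n^2$ | 2 |
| Parity of all $n$ cells | any two with opposite labels | $\le 12n$ | 2 |
| XOR of at least two cells | at most $N^\kappa$ random, $\kappa<1/2$ | $\Omega(\sqrt{n/\log n})$ | 3 |
| Parity of all $n$ cells | at least $N^\kappa$ random, $\kappa>1/2$ | $O_\kappa(1)$ | 4 |
| Arbitrary | all but one | no computable bound | 6 |

The upper bounds rest on one observation. A state produced by a wrong rule is itself a possible initial condition, so its future is supervised twice: as the continuation of one trajectory and as the start of another. We show that the two sets of labels can be made to conflict.

**Why all truth tables.** A learner who knows that the rule is linear has already been told most of it. We compare the true rule with all $2^N$ rules on the same neighbourhood. Any identification then comes from the loss and from locality, with no preference for simple rules.

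## 2 Related Work

**Learning under a hard gap.** The masking scheme is due to Gray (2026). That paper checks numerically, with a linear solver over GF(2), that two steps determine the hidden outputs of Rule 150 when one pattern is hidden. Its experiments hide up to 28 of the 32 entries of nonlinear rules. It gives no identifiability theorem. Abbe et al. (2023) study how networks fill in an unseen part of a Boolean function without downstream signal, where inductive bias decides the answer.

**Cellular automata identification.** Bołt et al. (2015) search for rules that fit incomplete space-time diagrams. Elser (2021) reconstructs rules from nonconsecutive rows, and reports an instance in which two steps leave three candidates while three steps yield one. Kutrib et al. (2026) prove P-completeness of inference from finitely many pairs of rows when the state set may grow. In these settings, missing data are not selected by the pattern that produced them.

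**Algebra of linear automata.** We use the polynomial formalism of Martin, Odlyzko and Wolfram (1984). Viewing high powers of a linear rule as sums of distant cells is standard in work on randomisation (Lind, 1984; Pivato and Yassawi, 2002). Moore and Boykett (1997) prove rigidity for automata that commute with a linear permutive rule. Our hypothesis instead constrains the competing rule only where one of two patterns occurs.

**Sumsets and undecidability.** Lemma 9 is a bound of Lev (2003). Lemma 10 adapts the covering method of Alon and Pham (2025), which samples Fourier characters in the manner of Bruck and Smolensky (1992). We add a pigeonhole argument that removes the need for small doubling. Simulating machines between persistent walls is an established technique (Boyer, Poupet and Theyssier, 2006). In Theorem 6 the simulation runs only under the wrong rule, and only in masked cells.

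## 3 Setup

### 3.1 Rules and rows

Let $n=2r+1\ge3$ and $N=2^n$. Logarithms are binary. A *row* is an element $x\in\mathbb F_2^{\mathbb Z}$. Write $(\sigma x)_i=x_{i+1}$ and $[x]=(x_0,\dots,x_{n-1})$. The row or pattern with a single 1 at position $j$ is $e_j$.

A *rule* $f:\mathbb F_2^n\to\mathbb F_2$ acts on rows by $(Fx)_i=f([\sigma^ix])$, and likewise $g$ acts by $G$. Centring the neighbourhood would shift all trajectories equally and change nothing below.

An *XOR rule* is $f(w)=\sum_j a_jw_j$ with at least two nonzero coefficients. Then $F=\varphi(\sigma)$, where $\varphi(z)=\sum_j a_jz^j$. *Parity* is the case where all $a_j=1$. For $n=3$ it is Rule 150.

### 3.2 The masked loss and its horizon

Fix the true rule $f$ and a set $V\subseteq\mathbb F_2^n$ of visible patterns. A rule $g$ is *$T$-consistent* if, for every row $x$ and every $1\le t\le T$,
$$[F^{t-1}x]\in V\quad\Longrightarrow\quad (G^tx)_0=(F^tx)_0. \tag{1}$$
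The mask comes from the true trajectory, while $g$ is fed its own predictions. Condition (1) involves at most $T(n-1)+1$ initial cells. On a ring at least that wide, with uniformly random initial rows, it says exactly that the expected masked error is zero.

The *horizon* $\tau(f,V)$ is the least $T$ for which $f$ is the only $T$-consistent rule, or $\infty$ if there is none. Enlarging $V$ cannot increase it. The *holdout accuracy* of $g$ is the fraction of patterns outside $V$ on which $g=f$.

### 3.3 Why restarting gives a constraint

Define
$$\Psi_t(x)=\big([F^tFx],\,[F^tGx]\big)\in\mathbb F_2^n\times\mathbb F_2^n .$$

**Lemma 1 (Restart).** *If $g$ is $(t+2)$-consistent and $\Psi_t(x)=(v,v')\in V\times V$, then $f(v)=f(v')$.*

*Proof.* Condition (1) for $x$ at step $t+2$ gives $(G^{t+2}x)_0=f(v)$. Condition (1) for $Gx$ at step $t+1$ gives $(G^{t+2}x)_0=f(v')$. ∎

The unknown rule is applied only once in $\Psi_t$, so we never need to understand its iterates.

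## 4 Results

Full proofs are in Appendix A.

### 4.1 Two entries determine every XOR rule

**Theorem 2.** *Let $f$ be an XOR rule. Then $\tau(f,V)$ is finite if and only if $V$ contains two patterns with opposite labels. In that case $\tau(f,V)\le16n^2$, and for parity $\tau(f,V)\le12n$.*

For suitable $t$, the pair $\Psi_t(x)$ is a sum of many values of $\Psi_0$ that can be chosen independently. If $g$ is not affine, these sums take every possible value, including one forbidden by Lemma 1. Affine rules are excluded by a divisibility argument.

### 4.2 Short rollouts admit a rule that is wrong almost everywhere

**Theorem 3.** *Fix $0<\kappa<1/2$. Let $f$ be an XOR rule, let $V$ be a uniformly random set of $K\le N^\kappa$ patterns, and let*
$$1\le T\le\frac{1-2\kappa}{12}\sqrt{\frac n{\log n}} .$$
*With probability $1-o(1)$ as $n\to\infty$, some $T$-consistent rule agrees with $f$ on at most $\sqrt N$ entries.*

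This rule outputs the opposite of $f$, except on a small cluster of patterns around each visible one, where it copies the visible label. Each cluster contains every distortion that the rule's own errors can produce in $T$ steps.

In particular, for a random pair of patterns with opposite labels, the horizon of parity lies between $\Omega(\sqrt{n/\log n})$ and $12n$ with high probability.

### 4.3 The phase transition is at the square root

**Theorem 4.** *Fix $1/2<\kappa<1$. Let $f$ be parity and let $V$ be a uniformly random set of $K\ge N^\kappa$ patterns. With probability $1-o(1)$,*
$$\tau(f,V)\le 2^{3+3/(2\kappa-1)}.$$

The exponent is a birthday threshold: beyond $\sqrt N$, the set $V$ starts to contain pairs with a prescribed difference. The difficulty is to defeat all $2^N$ rules at once, which is far too many for a direct union bound. We show that the range of $\Psi_t$ always contains a large set from a much smaller, fixed family.

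Theorems 3 and 4 together give an all-or-nothing law.

**Corollary 5.** *Let $f$ be parity and let $V$ consist of $\lfloor N^\kappa\rfloor$ random patterns, with $0<\kappa<1$ fixed. Let $T\to\infty$ with $T=o(\sqrt{n/\log n})$. With probability $1-o(1)$, the least holdout accuracy of a $T$-consistent rule is $o(1)$ if $\kappa<1/2$, and is exactly $1$ if $\kappa>1/2$.*

### 4.4 General rules have no computable horizon

**Theorem 6.** *Let only the pattern $0^n$ be hidden. Given a binary rule $f$, it is undecidable whether $\tau(f,V)$ is finite. No computable function of the radius bounds the finite values of $\tau(f,V)$.*

By contrast, parity with one hidden entry has horizon exactly two (Lemma 11).

## 5 Discussion

### 5.1 Visible entries can be traded for time

Gray (2026) attributes successful recovery to the number of visible patterns. For identification of parity by bounded rollouts, our results support this and locate the critical exponent. For longer rollouts the count stops mattering. A number of steps logarithmic in the size of the table reduces the requirement from about $\sqrt N$ entries to two.

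### 5.2 Soft unrolling

Our results carry over to a table of probabilities $\theta\in[0,1]^N$ unrolled through its multilinear extension. Let $g$ be any Boolean rule that agrees with $\theta$ wherever $\theta$ is 0 or 1. By induction on time, a soft state equal to 0 or 1 equals the corresponding state under $g$, because the neighbourhood seen by $g$ has positive weight in the multilinear average. Zero soft loss therefore makes every such $g$ consistent. So $\theta=f$ is the only zero-loss table exactly when $T\ge\tau(f,V)$.

An unrestricted function of real-valued states behaves differently. At hidden patterns it can emit $1/3$ for a true 1 and $2/3$ for a true 0, and decode these values at the next step. It then has zero loss at every rollout length and zero holdout accuracy after rounding. For such a model, recovery also requires an inductive bias against private codes.

### 5.3 Limitations

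1. **Identification and optimisation.** We describe the zeros of the expected loss. We do not bound sample sizes or show that gradient descent finds a zero.
2. **Local competitors.** Competing rules are translation invariant and use the true neighbourhood. A transformer need not satisfy either condition.
3. **Asymptotic thresholds.** Theorems 3 and 4 concern large neighbourhoods and XOR rules. They do not explain the cliff that Gray observes for a nonlinear rule of radius two.
4. **Remaining gaps.** We do not determine the exact growth of the two-entry horizon, or whether one fixed rollout length works for all $\kappa>1/2$.

## 6 Conclusion

What a masked loss reveals depends on the length of the rollout. For parity, one step needs the whole table, a bounded number of steps has a threshold at $\sqrt N$ random entries, and $O(\log N)$ steps need only two entries. For general rules, no computable length is enough to expose every identifiable entry, even when only one is hidden.

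## Appendix A: Proof of Theorems

### A.1 Two visible entries

Throughout this section $f$ is an XOR rule with polynomial $\varphi$.

**Lemma 7 (Affine competitors).** *If $V$ contains both labels and $g$ is affine and $n$-consistent, then $g=f$.*

*Proof.* Write $Gx=\gamma(\sigma)x+c\mathbf 1$ with $\deg\gamma<n$. Step one gives $g=f$ on $V$, so $\gamma\ne0$.

Identify a polynomial $\beta$ with the functional $x\mapsto(\beta(\sigma)x)_0$, and fix $v\in V$. The functionals $z^i\varphi^{n-1}$, $0\le i<n$, are linearly independent, so $\{x:[F^{n-1}x]=v\}$ is a nonempty affine space. By (1) at step $n$, the functional $\gamma^n$ is constant on it. Hence
$$\gamma^n=\beta\varphi^{n-1}$$
for some $\beta\neq0$ of degree less than $n$.

Write $\gamma/\varphi=a/b$ in lowest terms. Then $a^n\varphi=\beta b^n$, so $a^n\mid\beta$ and $b^n\mid\varphi$. Both $\beta$ and $\varphi$ have degree less than $n$, so $a=b=1$. Thus $\gamma=\varphi$, and $g(v)=f(v)$ gives $c=0$. ∎

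Let $S\subseteq\mathbb F_2^{2n}$ be the range of $\Psi_0$. Write $mS$ for the set of sums of $m$ elements of $S$, with repetition allowed.

**Lemma 8 (Nonaffine competitors span).** *If $g$ is not affine, the affine span of $S$ is $\mathbb F_2^{2n}$. Consequently $mS=\mathbb F_2^{2n}$ for all $m\ge2n$.*

*Proof.* Suppose that
$$\sum_{i<n}\alpha_i(Fx)_i+\sum_{i<n}\beta_i\,g(x_i,\dots,x_{i+n-1})$$
is constant in $x$. Write $g$ as a multilinear polynomial. Let $j$ be the least index of a variable occurring in a monomial of degree at least two, and fix such a monomial containing it.

If $\beta\ne0$, let $i$ be least with $\beta_i=1$. The shift of that monomial by $i$ contains $x_{i+j}$. Nonlinear monomials in later terms contain only variables of larger index, so nothing cancels it. Hence $\beta=0$. Then $\alpha(z)\varphi(z)=0$, so $\alpha=0$. Thus $S$ lies in no affine hyperplane.

For $s\in S$, the set $S+s$ therefore contains $0$ and a basis, which gives the second claim. ∎

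The next lemma is needed only for the linear bound. We include its short proof.

**Lemma 9 (Lev).** *Let $A\ni0$ span $\mathbb F_2^d$, and let $\rho$ be least with $\rho A=\mathbb F_2^d$. If $\rho\ge3$, then $2^\rho|A|\le(\rho+1)2^d$.*

*Proof.* Take an element $a_1+\dots+a_\rho$, with $a_i\in A$, that needs $\rho$ summands. Each subsum of $j$ terms needs $j$ summands. In particular the $a_i$ are independent, and we identify their span $H$ with $\{0,1\}^\rho$.

Two points in a translate of $A$ differ by an element of $2A$. So each translate meets $H$ in a set of Hamming diameter at most two. For $\rho\ge3$, such a set has at most $\rho+1$ points (Kleitman, 1966). The average size of the intersection over all translates is $2^{\rho-d}|A|$. ∎

**Proof of Theorem 2.** If $V$ does not contain both labels, a constant rule is consistent for every $T$.

Otherwise take $v,v'\in V$ with opposite labels. All rollout lengths below exceed $n$, so by Lemma 7 it suffices to exclude nonaffine $g$.

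Let $Q$ be the least power of two with $Q\ge2n$, so that $Q\le4n-4$. For $k\ge1$, let $J$ be the set of exponents occurring in $\varphi^k$. In characteristic two, $F^{kQ}=\sum_{j\in J}\sigma^{jQ}$. Hence
$$\Psi_{kQ}(x)=\sum_{j\in J}\Psi_0(\sigma^{jQ}x).$$
Term $j$ depends only on the cells $jQ,\dots,jQ+2n-2$, and these intervals are disjoint. The range of $\Psi_{kQ}$ is therefore $|J|S$. If this is all of $\mathbb F_2^{2n}$, it contains $(v,v')$, and Lemma 1 shows that $g$ is not $(kQ+2)$-consistent.

*General XOR rules.* Take $k=Q-1$. We use a theorem of Massey, Costello and Justesen (1973): over a finite field of characteristic two, a polynomial with a nonzero root of multiplicity exactly $i$ has at least $2^{b(i)}$ terms, where $b(i)$ counts the ones in the binary expansion of $i$.

Since $\varphi$ is not a monomial, it has a nonzero root in an extension field, of some multiplicity $a$ with $1\le a<Q$. Its multiplicity in $\varphi^{Q-1}$ is
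$$a(Q-1)=(a-1)Q+\big(Q-1-(a-1)\big),$$
which has exactly $\log Q$ binary ones. So $|J|\ge Q\ge2n$. Lemma 8 now gives $\tau\le Q(Q-1)+2\le16n^2$.

*Parity.* Take $k=3$. We have
$$\varphi^3=(1+z^n+z^{2n}+z^{3n})\,\frac{1+z}{1+z^4}.$$
Let $u_i=1$ if $i\equiv0,1\pmod4$, and $u_i=0$ otherwise. Since $n$ is odd, the coefficient of $z^i$ is:

- $u_i$ for $0\le i<n$;
- $u_i+u_{i-n}$, which alternates with $i$, for $n\le i<2n$;
- $1+u_{i-n}$ for $2n\le i<3n$.

These ranges contribute at least $(n+1)/2$, $(n-1)/2$ and $(n-1)/2$ terms. So $|J|\ge(3n-1)/2$.

Next we bound $|S|$. Since $g$ is not affine, it is nonconstant on $f^{-1}(b)$ for some bit $b$. Let $w$ be a pattern with $w_i=b$ for some $i$. Any pattern of parity $b$, placed on cells $i,\dots,i+n-1$, extends cell by cell in both directions to a row with $[Fx]=w$. So $S$ has at least two points with first component $w$. This covers every $w$ but one, and that one is the first component of at least one point. Thus $|S|\ge2N-1$.

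Apply Lemma 9 to a translate of $S$ containing $0$. If $\rho\ge(3n+1)/2$, then monotonicity of $2^\rho/(\rho+1)$ gives
$$2^{(n+1)/2}(2-2^{-n})\le\tfrac32(n+1),$$
which is false for all $n\ge3$. Hence $\rho\le(3n-1)/2\le|J|$, and $\tau\le3Q+2\le12n$. ∎

### A.2 A self-correcting wrong rule

**Proof of Theorem 3.** Put $\eta=(1-2\kappa)/4$, $L=\lceil\eta n\rceil$ and $D=T\lceil Tn/L\rceil\le2T^2/\eta$.

*Distortions.* A *footprint* is a pattern $[F^se_j]$ with $0\le s<T$ and $0\le j<Tn$. Let $\Delta$ consist of all sums of at most $D$ footprints, together with their bitwise complements. Since $T\le(\eta/3)\sqrt{n/\log n}$, for large $n$ we have
$$\log|\Delta|\le1+D\log(nT^2+1)\le1+\frac{4T^2\log n}{\eta}\le\eta n .$$
Let $U=V+\Delta$. Then $|U|\le N^{\kappa+\eta}\le\sqrt N$.

*Separation.* We claim that the following hold with probability $1-o(1)$:

(a) the sets $v+\Delta$, $v\in V$, are disjoint;

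(b) in every row, distinct occurrences of patterns from $U$ start at least $L$ cells apart.

A failure gives $v,v'\in V$, $\delta,\delta'\in\Delta$ and $0\le d<L$ with
$$(v+\delta)_{i+d}=(v'+\delta')_i\qquad(0\le i<n-d),$$
where $v\ne v'$ if $d=0$. For fixed $d,\delta,\delta'$, these equations hold for a fraction $2^{d-n}$ of all pairs $(v,v')$. For $d\ge1$ they remain independent on setting $v=v'$, and so hold for the same fraction of single patterns. A given pair of distinct patterns lies in $V$ with probability at most $K^2/N^2$. The failure probability is therefore at most
$$(K^2+K)\,|\Delta|^2\,2^{L-n}\le4N^{2\kappa+3\eta-1}=4N^{-\eta}.$$

*The rule.* Assume (a) and (b), and define
$$g(w)=\begin{cases}f(v)&\text{if }w\in v+\Delta\text{ with }v\in V,\\ 1+f(w)&\text{if }w\notin U.\end{cases}$$
It can agree with $f$ only on $U$. For every row $y$ we have $Gy=Fy+\mathbf 1+E(y)$, where by (b) the ones of $E(y)$ are at least $L$ apart. By linearity of $F$,
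$$G^tx+F^tx=\sum_{s=0}^{t-1}F^s\big(\mathbf 1+E(G^{t-1-s}x)\big).$$

Let $t<T$. Each $F^s\mathbf 1$ is a constant row. Each window $[F^sy]$ depends only on cells of $y$ in $[0,Tn)$, so each term involving $E$ contributes at most $\lceil Tn/L\rceil$ footprints. Hence
$$[G^tx]\in[F^tx]+\Delta .$$
If $[F^tx]=v\in V$, then $g([G^tx])=f(v)$. This is (1) at step $t+1$. ∎

### A.3 Bounded horizon above the square root

**Lemma 10 (A random square meets every long sum).** *Fix $C\ge1$, an integer $h\ge1$, and $\kappa$ with $2\kappa-1>3/h$. Put $m=2^h$. Let $V$ contain each pattern independently with probability $q\ge N^{\kappa-1}/2$. With probability $1-o(1)$, the set $V$ has the following property.*

*Let $X_1,\dots,X_m$ be any independent random elements of $\mathbb F_2^n\times\mathbb F_2^n$. Suppose that each component of each $X_j$ takes every value with probability at most $C/N$, and that the two components of $X=\sum_jX_j$ are never equal. Then the support of $X$ meets $V\times V$.*

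*Proof.* Put $R=(CN)^{1/h}$ and $s=\lceil64R^2n\rceil$. A *signed character* is a function $y\mapsto\pm(-1)^{\xi\cdot y}$ on $\mathbb F_2^{2n}$. Let $\mathcal Z$ be the family of sets $\{\tilde p>1/(4R)\}$, where $\tilde p$ is an average of $s$ signed characters. This family is closed under translation, and $|\mathcal Z|\le(2N^2)^s$.

View a pair of distinct patterns as an edge of a graph on $\mathbb F_2^n$. We show that the support of $X$ contains a member of $\mathcal Z$ with a matching of size at least $N/(8CR)$.

*Step 1: choose a scale.* For $I\subseteq\{1,\dots,m\}$, let $\mu_I$ be the law of $X_I=\sum_{j\in I}X_j$. Define
$$\hat\mu_I(\xi)=\mathbb E(-1)^{\xi\cdot X_I},\qquad \Phi(I)=\sum_\xi\hat\mu_I(\xi)^2=N^2\sum_y\mu_I(y)^2 .$$
Then $\Phi(I)\ge1$ for every $I$, and $\Phi(\{j\})\le CN$.

Starting from the full index set, split the current set into equal halves and keep the half with larger $\Phi$. Over $h$ steps, $\Phi$ grows by a factor of at most $CN$. So some set $I$, with halves $I'$ and $I''$, satisfies $\max(\Phi(I'),\Phi(I''))\le R\,\Phi(I)$. By independence and Cauchy–Schwarz,
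$$A:=\sum_\xi|\hat\mu_I(\xi)|\le\sqrt{\Phi(I')\Phi(I'')}\le R\,\Phi(I).$$

*Step 2: sample characters.* By Fourier inversion, $p=N^2\mu_I/A$ is a convex combination of signed characters. In particular $0\le p\le1$. Its mean under $\mu_I$ is $\Phi(I)/A\ge1/R$, so
$$\mu_I\{p\ge1/(2R)\}\ge1/(2R).$$

Let $\tilde p$ be the average of $s$ independent samples from that convex combination. By Hoeffding's inequality, $|\tilde p-p|<1/(4R)$ everywhere, except with probability at most $2N^2e^{-2n}<1$. Fix such a $\tilde p$, and let $Z=\{\tilde p>1/(4R)\}$. Then
$$\{p\ge1/(2R)\}\subseteq Z\subseteq\operatorname{supp}\mu_I .$$
Choose any possible value $c$ of $\sum_{j\notin I}X_j$. The set $Z+c$ belongs to $\mathcal Z$ and lies in the support of $X$.

*Step 3: find a matching.* Every element of $Z+c$ has distinct components, so it is an edge. Under the law of $X_I+c$, these edges have total mass at least $1/(2R)$. Adding an independent variable cannot increase the largest point probability, so the edges at any vertex have mass at most $2C/N$. The endpoints of a maximal matching meet every edge. If that matching has $M$ edges, then $4MC/N\ge1/(2R)$, so $M\ge N/(8CR)$.

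*Step 4: union bound.* For each member of $\mathcal Z$ that contains a matching of this size, fix one. Its edges lie in $V\times V$ independently, each with probability $q^2$. The probability that $V\times V$ misses any of these members is at most
$$(2N^2)^s\exp\!\Big(-\frac{q^2N}{8CR}\Big)\le\exp\!\Big(O(n^2N^{2/h})-\Omega(N^{2\kappa-1-1/h})\Big)=o(1).$$
This event does not depend on the $X_j$. ∎

**Lemma 11 (One adjacent pair forces permutivity).** *Let $f$ be parity, and suppose $V$ contains two patterns that differ only in their first bit. Then every 2-consistent $g$ satisfies $g(w+e_0)=g(w)+1$ for all $w$. In particular, if exactly one pattern is hidden, then $\tau(f,V)=2$.*

*Proof.* Given $w$, name the two patterns $v$ and $v+e_0$ so that $v_0=f(w)$. Extend $w$ to a row $x$ with $[x]=w$ and $[Fx]=v$. For $x'=x+e_0$ we have $[Fx']=v+e_0$. The two labels differ, so consistency gives $g([Gx])\ne g([Gx'])$. These two windows can differ only in their first bits, which are $g(w)$ and $g(w+e_0)$.

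If $w$ is the only hidden pattern, then $w+e_0$ is visible, so two steps determine $g(w)$. One step does not. ∎

**Proof of Theorem 4.** Put
$$h=\lfloor3/(2\kappa-1)\rfloor+1,\qquad m=2^h,\qquad t=4m-2,\qquad C=2^{t+1},$$
and assume $n>t$. A set containing each pattern independently with probability $K/(2N)$ has size at most $K$ with probability $1-o(1)$. It can then be enlarged to a uniformly random $K$-set. We may therefore work with the independent model.

With probability $1-o(1)$, the set $V$ has the property in Lemma 10. It also contains one of the $N/2$ disjoint pairs $\{v,v+e_0\}$, since $K^2/N\to\infty$. Fix such a $V$, and suppose that $g\ne f$ is $(t+2)$-consistent.

*Step 1: independent blocks.* For $0\le j\le m$ and $u\in\mathbb F_2^n$, let $x^j(u)$ be the row that holds $u$ on $[2jn,2jn+n)$ and is zero elsewhere. Put
$$\psi_j(u)=\Psi_t(x^j(u))+\Psi_t(0).$$
No neighbourhood meets two of these blocks, and $F^t$ is linear. Hence
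$$\Psi_t\Big(\sum_{j=0}^m x^j(u^j)\Big)=\Psi_t(0)+\sum_{j=0}^m\psi_j(u^j). \tag{2}$$

*Step 2: each component of $\psi_j$ is at most $2^t$-to-one.* A component equals $[F^ty]$, where $y=Hx^j(u)+H0$ and $H$ is $F$ or $G$. The row $y$ is supported in $(2jn-n,\,2jn+n)$. Since $(1+\sigma)F=1+\sigma^n$ and $2m$ is a power of two,
$$(1+\sigma)^tF^t=(1+\sigma^{2n})^{2m-1}=\sum_{k=0}^{2m-1}\sigma^{2kn}.$$
So for $0\le i<n-t$, the window $[F^ty]$ determines $\sum_ky_{2kn+i}=y_{2jn+i}$.

For $0\le i<n$, the bit $y_{2jn+i}$ equals $u_i$ plus a function of $u_{i+1},\dots,u_{n-1}$. This is clear for $F$, and follows from Lemma 11 for $G$. These $n$ bits therefore determine $u$, and the window determines all but $t$ of them.

*Step 3: block zero controls the labels.* Let $\lambda(v,v')=f(v)+f(v')$, a linear functional. The function $\omega=f+g$ vanishes on $V$ and is not zero, so it is nonconstant. We have
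$$\lambda(\Psi_t(x))=\sum_{k\ge0}c_k\,\omega([\sigma^kx]),$$
where the $c_k$ are the coefficients of $\varphi^{t+1}$, and $c_0=1$.

Let $i$ be the first coordinate on which $\omega$ depends, and choose $u$ with $\omega(u)\ne\omega(u+e_i)$. No term with $k\ge1$ depends on $x_i$. Hence $\lambda(\psi_0(u))\ne\lambda(\psi_0(u+e_i))$.

*Step 4: the conflict.* For $1\le j\le m$, independently, let $u^j$ be uniform on a largest level set of $\lambda\circ\psi_j$. That set has at least $N/2$ elements. By Step 2, each component of $X_j=\psi_j(u^j)$ takes every value with probability at most $C/N$. Moreover $\lambda(X_j)$ is constant. By Step 3, we can fix $u^0$ so that the right side of (2) always has $\lambda=1$. Its two components are then never equal.

Absorb the constant $\Psi_t(0)+\psi_0(u^0)$ into $X_1$ and apply Lemma 10. We obtain a row $x$ for which $\Psi_t(x)\in V\times V$ has opposite labels, contradicting Lemma 1. Thus
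$$\tau(f,V)\le t+2=2^{h+2}\le2^{3+3/(2\kappa-1)}. \qquad ∎$$

### A.4 One hidden entry can conceal a computation

**Proof of Theorem 6.** We use centred neighbourhoods. Let $M$ be a Turing machine started on a blank one-sided tape. We may assume that it never leaves the tape, and that it can halt only in one designated state, scanning a blank on the leftmost square.

*Encoding.* Consider the alphabet consisting of tape symbols, state–symbol pairs, and an extra symbol $\#$. Call the initial and halting pairs $\mathsf{start}$ and $\mathsf{halt}$. Encode the symbol with binary name $a_1\dots a_k$ as
$$c(a)=1001\,a_11\,a_21\cdots a_k1,$$
a word of length $B=2k+4\ge6$. In a concatenation of codewords and ones, $000$ never occurs, and $00$ occurs only as the second and third bits of a codeword. Codeword boundaries can therefore be found locally.

A *wall* is a maximal run of at least three zeros. A *segment* is a maximal interval containing no wall cell. Define a *simulation step* on segments as follows.

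- On a segment $1^\ell$, replace the first $B$ cells by $c(\mathsf{start})$.
- On an encoded configuration of $M$ followed by ones, perform one step of $M$. If a new square is needed, read the next $B$ ones as a blank.
- Do nothing if there is not enough room, if $M$ has halted, or if the segment is $c(\#)$.

The new value of a cell depends only on the part of its own segment within distance $3B$. Extend this local rule to all other views by leaving the cell unchanged.

*The rule.* Put $r=4B+1$. Under $f$, cells in segments follow the simulation step. Cells in walls stay zero, with one exception, the *alarm*: the middle zero of an occurrence of
$$c(\#)\,0^r\,c(\mathsf{halt})$$
becomes one. This is a rule of radius $r$, computable from $M$, with $f(0^n)=0$.

The only other 1-consistent rule is the rule $g$ that differs from $f$ by $g(0^n)=1$. It acts like $f$, and also fills each wall of length at least $2r+1$ with ones, apart from $r$ cells at each end.

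*If $M$ has not halted after $T$ steps, then $g$ is $T$-consistent.* A violation of (1) involves finitely many cells, so we may assume that $x$ equals one outside a finite interval. All walls are then finite. Put $x^t=F^tx$ and $y^t=G^tx$.

We show by induction for $t\le T$ that $x^t$ and $y^t$ agree outside a collection of disjoint intervals, called *islands*, such that:

1. $x^t$ vanishes on each island and on the $r$ cells to either side;
2. $y^t$ vanishes on the $r$ cells to either side of each island;
3. on each island, $y^t$ is the result of fewer than $t$ simulation steps applied to a word of ones.

At $t=0$ there are no islands. Assume the claim for some $t<T$. The islands are segments of $y^t$, and erasing them gives $x^t$. All other segments are common to both rows and receive the same update. The same is true of the alarm in any wall that is not adjacent to an island.

No island ends with $c(\#)$, and none begins with $c(\mathsf{halt})$. So no wall of $y^t$ adjacent to an island raises the alarm. In $x^t$, that wall and the island lie within a wall longer than $r$, which stays zero. The $r$ cells on either side of an island see a one in $y^t$, so $g$ does not fill them. Existing islands therefore keep properties 1–3.

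The only new differences arise where $g$ fills a long wall of $y^t$. The row $x^t$ vanishes on that entire wall, and so does $x^{t+1}$. The filled interval is a new island with properties 1–3. This completes the induction.

At every cell of an old or new island, the neighbourhood in $x^t$ is $0^n$. All differences at step $t+1$ are therefore masked.

*If $M$ halts, then $g$ is eventually inconsistent.* Start from
$$\cdots111\;000\;c(\#)\;0^{\ell+2r}\;111\cdots,$$
with $\ell$ large enough to hold the computation. Under $f$, the segment $c(\#)$ and the long wall never change. Under $g$, they become $c(\#)\,0^r\,1^\ell\,0^r$, and the new segment simulates $M$. When it halts, the alarm writes a one in the wall to its left. The true value of that cell is zero. Its true neighbourhood contains the last one of $c(\#)$, so the cell is not masked.

Thus $\tau(f,V)$ is finite if and only if $M$ halts, which proves undecidability. Finally, $T$-consistency is a finite check. A computable bound on the finite horizons would therefore decide the halting problem. ∎
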